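\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of a quantitative Lindeberg CLT]{A short proof of the quantitative Lindeberg CLT for the Fourier transforms of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a one-page proof of the quantitative Lindeberg CLT of Berckmoes, Lowen and Van Casteren, which concerns the Fourier transforms of sums of independent centered random $N$-vectors with identity total covariance. Their multivariate Stein equation is replaced by the product rule in one real variable, in the manner of Tikhomirov, and by a single elementary estimate. The argument also shows that one of the two terms in their bound can be deleted, and that their corollary on the Lindeberg index holds without the assumption of infinitesimality.
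\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The word ``quantitative'' in the title does not refer to a speed of convergence. The results in question apply to arrays which may violate Lindeberg's condition, and whose row sums may have no limit. They bound the asymptotic deviation from normality by a number measuring the violation. This point of view comes from approach theory \cite{L15}, of which nothing is needed here beyond the definitions below.

Write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of $\R^N$, and $\E[Y;A]$ for $\E[Y1_A]$. A family $\{\Xi_{n,k}\}_{1\le k\le n}$ of square integrable random $N$-vectors is a \emph{standard triangular array} ($N$-STA) if, for every $n$,
\begin{enumerate}
\item the vectors $\Xi_{n,1},\dots,\Xi_{n,n}$ are independent,
\item each of them has mean zero,
\item their sum $\Sigma_n$ has the identity as its covariance matrix.
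\end{enumerate}
The array is \emph{infinitesimal} if $\max_k\mathbb{P}[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$. Its \emph{Lindeberg index} \cite{BLV13,BLV16} is
\[
\Lin(\{\Xi_{n,k}\})=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\big[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\big].
\]
Lindeberg's CLT says that if this number is zero, then $\Sigma_n$ converges weakly to a standard normal $N$-vector $\Xi$.

In dimension one, Feller's estimate \cite{F68} yields the following refinement, which we quote only as background.

\begin{thm}
There is an absolute constant $C$ such that every $1$-STA satisfies
\[
\limsup_{n\to\infty}\sup_{x\in\R}\big|\mathbb{P}[\Xi\le x]-\mathbb{P}[\Sigma_n\le x]\big|\le C\Lin(\{\Xi_{n,k}\}).
\]
\end{thm}

When the largest variance in the $n$-th row tends to zero, $C=1$ is admissible \cite{BLV13}, and there are analogues for the Wasserstein and Prokhorov distances \cite{BM18}.

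In higher dimensions, Berckmoes, Lowen and Van Casteren \cite{BLV16} compared the Fourier transforms $\phi_H(t)=\E[e^{-i\ip{t}{H}}]$ by means of the \emph{limit operator}
\[
\lambda(\Sigma_n\to\Xi)=\sup_{t\in\R^N}\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|.
\]
By L\'evy's continuity theorem, it vanishes exactly when $\Sigma_n$ converges weakly to $\Xi$. Let $\{\Xi^0_{n,k}\}$ be an independent copy of the array, and put
\begin{align*}
L&=\sup_{t\in\R^N}\limsup_{n\to\infty}\sum_{k=1}^n\E\big[|\Xi_{n,k}|^2;|\ip{t}{\Xi_{n,k}}|>1\big],\\
L^0&=\sup_{t\in\R^N}\limsup_{n\to\infty}\sum_{k=1}^n\E\big[|\Xi_{n,k}|^2;|\ip{t}{\Xi^0_{n,k}}|>1\big].
\end{align*}
In \cite{BLV16} these numbers are denoted by $L(\{\Xi_{n,k}\},\{\Xi_{n,k}\})$ and $L(\{\Xi_{n,k}\},\{\Xi^0_{n,k}\})$. The main theorem of that paper and its corollary read as follows.

\begin{thm}[Berckmoes, Lowen and Van Casteren]\label{thm:BLV}
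For every $N$-STA and every $t\in\R^N$,
\[
\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\le2\big(1-e^{-|t|^2/2}\big)(L+L^0),
\]
and so $\lambda(\Sigma_n\to\Xi)\le2(L+L^0)$. If the array is infinitesimal, then $\lambda(\Sigma_n\to\Xi)\le2\Lin(\{\Xi_{n,k}\})$.
\end{thm}

The proof in \cite{BLV16} is the only one we know of. It passes through seven auxiliary results. It takes the solution of the multivariate Stein equation, represents its Hessian as a singular integral, removes the singularity by a contour shift, and expands the error with the help of the independent copy. We need none of these steps. We differentiate a product of one-dimensional Fourier transforms and estimate each term by Lemma \ref{lem:one}. This gives Theorem \ref{thm:BLV} with $L^0$ deleted and with no infinitesimality hypothesis.

The method is not new. Studying a Fourier transform $f$ through the expression $f'(s)+s\sigma^2f(s)$, where $\sigma^2$ is the variance, is Tikhomirov's form of Stein's method \cite{T80}. Formanov \cite{Fo02} applied it to independent summands that need not be infinitesimal. The integrating factor we use appears in third-moment estimates of Tyurin \cite{Ty09} and Shevtsova \cite[formula (7)]{Sh13}. Our use of the product rule is the Fourier counterpart of the zero bias construction for sums \cite{GR97}, on which Goldstein \cite{G09} based a proof of Lindeberg's CLT. Finally, absorbing a product of moments into a truncated moment is a familiar step in Stein's method \cite[Chapter 3]{CGS11}. What we add is the observation that these tools, in the form of Lemma \ref{lem:one}, give all of Theorem \ref{thm:BLV}, with its constant, and make $L^0$ unnecessary.

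\section{Formulation of the main results}

From now on $\{\Xi_{n,k}\}$ is an arbitrary $N$-STA. The following theorem is proved in Section \ref{sec:proof}.

\begin{thm}\label{thm:main}
Let $t\in\R^N\setminus\{0\}$ and $\theta=t/|t|$. For all $n\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\le2\big(1-e^{-|t|^2/2}\big)\big(\epsilon+\ell_n(t,\epsilon)\big),
\end{equation}
where
\[
\ell_n(t,\epsilon)=\sum_{k=1}^n\E\big[\ip{\theta}{\Xi_{n,k}}^2;|\ip{t}{\Xi_{n,k}}|>\epsilon\big].
\]
\end{thm}

Since $L^0\ge0$, the next corollary contains every assertion of Theorem \ref{thm:BLV}.

\begin{cor}[Quantitative Lindeberg CLT]\label{cor:main}
For every $N$-STA and every $t\in\R^N$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\le2\big(1-e^{-|t|^2/2}\big)L.
\end{equation}
Consequently,
\begin{equation}\label{eq:lambda}
\lambda(\Sigma_n\to\Xi)\le2L\le2\Lin(\{\Xi_{n,k}\}).
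\end{equation}
\end{cor}

\begin{proof}
Both sides of \eqref{eq:limsup} vanish at $t=0$, so let $t\ne0$. As $\ip{\theta}{\Xi_{n,k}}^2\le|\Xi_{n,k}|^2$, the definition of $L$, used at the point $t/\epsilon$, gives $\limsup_n\ell_n(t,\epsilon)\le L$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ in \eqref{eq:main} proves \eqref{eq:limsup}, and hence the first inequality in \eqref{eq:lambda}. The second holds because $|\ip{t}{\Xi_{n,k}}|>1$ implies $|\Xi_{n,k}|>1/|t|$.
\end{proof}

\noindent\textbf{Remarks.} (1) For a unit vector $\theta$, the array $\{\ip{\theta}{\Xi_{n,k}}\}$ is a $1$-STA, and for $t=|t|\theta\neq0$ its Lindeberg index is at least $\limsup_n\ell_n(t,\epsilon)$. So \eqref{eq:main} also gives
\begin{equation}\label{eq:proj}
\lambda(\Sigma_n\to\Xi)\le2\sup_{|\theta|=1}\Lin(\{\ip{\theta}{\Xi_{n,k}}\}).
\end{equation}

(2) The gain over Theorem \ref{thm:BLV} can be strict. Let $0<\alpha\le1$ and let $R$ be uniform on $\{-1,1\}^N$. For $n\ge2$, take $\Xi_{n,1}=\sqrt\alpha\,R$, and let the other vectors in the row be centered normal with covariance $\frac{1-\alpha}{n-1}I$. For fixed $t$, Markov's inequality shows that the normal vectors contribute $O(1/n)$ to the sums defining $L$ and $L^0$. The first vector contributes at most $\alpha N$, with equality at $t=(2/\sqrt\alpha,0,\dots,0)$. Thus $L=L^0=\alpha N$, and similarly each index in \eqref{eq:proj} equals $\alpha$. The bounds for $\lambda(\Sigma_n\to\Xi)$ given by Theorem \ref{thm:BLV}, \eqref{eq:lambda} and \eqref{eq:proj} are therefore $4\alpha N$, $2\alpha N$ and $2\alpha$.

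(3) We do not claim that the constant $2$ in \eqref{eq:lambda} is optimal, but it cannot be replaced by $1$. For $N=\alpha=1$, the array in (2) has Lindeberg index $1$, whereas $|\phi_\Xi(\pi)-\phi_{\Sigma_n}(\pi)|=1+e^{-\pi^2/2}$ for all $n\ge2$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with the estimate for one summand.

\begin{lem}\label{lem:one}
Let $X$ be a real random variable with mean zero and finite variance $\sigma^2$, and let $f(s)=\E[e^{-isX}]$. For $0\le s\le1$ and $\epsilon>0$,
\[
|f'(s)+s\sigma^2f(s)|\le2s\big(\epsilon\sigma^2+\E[X^2;|X|>\epsilon]\big).
\]
\end{lem}

\begin{proof}
Since $f'(0)=0$ and $f''(r)=-\E[X^2e^{-irX}]$, we have
\begin{equation}\label{eq:identity}
f'(s)+s\sigma^2f(s)=\int_0^s\E\big[X^2\big(f(s)-e^{-irX}\big)\big]\,dr.
\end{equation}
On the event $\{|X|>\epsilon\}$ we use $|f(s)-e^{-irX}|\le2$. On its complement we use $X^2\le\epsilon|X|$ and
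\[
|f(s)-e^{-irX}|\le|f(s)-1|+|1-e^{-irX}|\le\E|X|+|X|,
\]
which follows from $|e^{iy}-1|\le|y|$ and $0\le r\le s\le1$. So the integrand in \eqref{eq:identity} has modulus at most
\[
2\E[X^2;|X|>\epsilon]+\epsilon\big((\E|X|)^2+\E[X^2]\big).
\]
As $(\E|X|)^2\le\E[X^2]=\sigma^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variables $X_k=\ip{t}{\Xi_{n,k}}$ are independent and centered, and their variances $\sigma_k^2$ add up to $\E[\ip{t}{\Sigma_n}^2]=|t|^2$. For $0\le s\le1$, put
\[
f_k(s)=\E[e^{-isX_k}],\qquad w(s)=e^{(s^2-1)|t|^2/2},\qquad g(s)=w(s)\prod_{k=1}^nf_k(s).
\]
Then $g(0)=\phi_\Xi(t)$ and, by independence, $g(1)=\phi_{\Sigma_n}(t)$. Because $w'(s)=s|t|^2w(s)=w(s)\sum_ks\sigma_k^2$, the product rule gives
\begin{equation}\label{eq:product}
g'(s)=w(s)\sum_{k=1}^n\big(f_k'(s)+s\sigma_k^2f_k(s)\big)\prod_{j\ne k}f_j(s).
\end{equation}
By Lemma \ref{lem:one} and $|f_j|\le1$,
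\[
|g'(s)|\le2sw(s)\Big(\epsilon|t|^2+\sum_{k=1}^n\E[X_k^2;|X_k|>\epsilon]\Big)=2w'(s)\big(\epsilon+\ell_n(t,\epsilon)\big).
\]
Integrating over $[0,1]$ yields \eqref{eq:main}, since $w(1)-w(0)=1-e^{-|t|^2/2}$.
\end{proof}

\noindent\textbf{Remark.} Insert \eqref{eq:identity} into \eqref{eq:product} and integrate. After a change of variables, and up to an overall sign, the result is the formula for $\phi_\Xi(t)-\phi_{\Sigma_n}(t)$ which \cite{BLV16} extracts from the Stein equation. There the contributions of $f(s)-1$ and $1-e^{-irX}$ are truncated separately, and the former produces $L^0$. Truncating both on the same event is what removes that term.

\end{document}
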